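# The best precision for the common subspace of nearly undamped signals in Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The common signal subspace of an $m$-dimensional series is usually extracted by the Singular Value Decomposition of a block-Hankel matrix. We ask whether another method can do better for a given signal. We consider signals of length $N$ and fixed rank with characteristic roots within $O(1/N)$ of the unit circle, Gaussian white noise of level $\delta$, and window lengths proportional to $N$. The roots may be arbitrarily close or multiple, and $m$ is arbitrary.

Replace each singular value $s$ of the $N\times m$ signal by $s^2/\sqrt{s^2+m\delta^2}$, and let $\mu_*$ be the squared minimal positive singular value of the resulting block-Hankel matrix. If $\mu_*\ge C\delta^2N\ln N$, then the best precision, in a local minimax sense, has the order $\delta\sqrt{N/\mu_*}$. It is attained by two decompositions with a compression of the coordinates between them.

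Above an explicit signal-to-noise threshold we also find the exact order of the error of the usual method. In this range the method is optimal for bounded $m$ and for well-conditioned block-Hankel matrices, but in general it can lose a power of $N$.

**AMS 2000 subject classifications:** Primary 62M15, 62C20; secondary 65F15.

**Keywords and phrases:** Signal subspace methods, Multidimensional signals, Block-Hankel matrices, Local minimax bounds.

## 1. INTRODUCTION

Let $\mathbf X$ be a real $N\times m$ matrix whose columns $X_i=(x^{(i)}_0,\ldots,x^{(i)}_{N-1})^{\mathrm T}$ are the coordinates, or *channels*, of a signal. Choose a window length $L$ and put $K=N-L+1$. Write $\mathcal H(X_i)$ for the $L\times K$ Hankel matrix with entries $x^{(i)}_{l+k}$, and set

$$\mathbf H=\mathcal H(\mathbf X)=\big(\mathcal H(X_1):\ldots:\mathcal H(X_m)\big).$$

The column space $\mathbb U_0^\perp$ of $\mathbf H$ is the *signal subspace*. We denote its dimension by $d$ and the orthogonal projector on it by $\mathbf P_0^\perp$. The extreme positive eigenvalues of $\mathbf H\mathbf H^{\mathrm T}$ are $\mu_{\min}$ and $\mu_{\max}$.

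Only $\mathbf Y=\mathbf X+\delta\mathbf Z$ is observed, where $\delta>0$ and $\mathbf Z$ is a noise. The usual estimate of $\mathbf P_0^\perp$ is the projector $\mathbf P_0^\perp(\delta)$ on the $d$ leading left vectors in the Singular Value Decomposition (SVD) of $\mathcal H(\mathbf Y)$.

Nekrutkin and Vasilinetc [1], using the perturbation theory of [2], bound $\|\mathbf P_0^\perp(\delta)-\mathbf P_0^\perp\|$ from above for fixed signals and a fixed number of channels. Their bounds rest on the growth of $\mu_{\min}$ and $\mu_{\max}$. They also point to the use of this procedure in atmospheric science. There $m$ is large, and the channels are often replaced beforehand by a few principal components [3].

This suggests the question of the present paper. *Does $\mu_{\min}$ measure the difficulty of the problem, or only that of one method? What precision is possible for a given signal, and can it help to compress the channels?*

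We answer it for Gaussian white noise, proportional windows, and signals whose characteristic roots lie within $O(1/N)$ of the unit circle. These include the oscillating and polynomial signals of [1]. Define the *shrunk signal*

$$\mathbf X_*=\mathbf X\big(\mathbf X^{\mathrm T}\mathbf X\big)^{1/2}\big(\mathbf X^{\mathrm T}\mathbf X+m\delta^2\mathbf I\big)^{-1/2}.$$

It has the same column space as $\mathbf X$, and hence the same signal subspace. Let $\mu_*$ be the minimal positive eigenvalue of $\mathcal H(\mathbf X_*)\mathcal H(\mathbf X_*)^{\mathrm T}$, and put

$$\eta=\delta\sqrt{N/\mu_{\min}},\qquad \eta_*=\delta\sqrt{N/\mu_*},\qquad \Lambda=\ln N+\sqrt{m\ln N}.$$

Section 3 contains three results.

1. If $\mu_{\min}\ge C\delta^2N\Lambda$, the error of the usual method has the exact order $\eta+\sqrt m\,\eta^2$.
2. For every signal there is a second one, with $\eta_*$ of the same order, such that no method has error of smaller order than $\min(1,\eta_*)$ for both signals and all rotations of their channels.
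3. If $\mu_*\ge C\delta^2N\ln N$, the order $\eta_*$ is attained by two SVDs with a compression of the channels between them.

The constants do not depend on $m$, on the amplitudes, or on the distances between the roots. The shrinkage has a simple meaning: a weak component of the signal is easier to extract when a strong component reveals its distribution over the channels. The usual method does not exploit this.

The closest statistical results are those of Cai and Zhang [4] and of Cai, Li and Ma [5]. They give minimax rates for the singular subspaces of a matrix with independent noise entries. The quantity $s^2/\sqrt{s^2+m\delta^2}$ appears there, as does the use of mixtures in lower bounds. These are worst-case rates over classes described by one signal strength, and the structured classes of [5] require singular values of the same order. Here the singular values of $\mathbf X$ are arbitrary, and its rank may be less than $d$.

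For frequency estimation, worst-case rates for clustered frequencies in one channel are found in [6]. Subspace algorithms with one or many channels are analysed in [7, 8]. Reduction of the channel dimension is a known device of tensor methods [9], and the scheme of a first estimate followed by projection and a second SVD is analysed for unstructured tensors in [10]. We know of no earlier determination of the best precision for an individual signal subspace, even for $m=1$.

## 2. RECURRENT SEQUENCES AND BLOCK-HANKEL MATRICES

Fix $d\ge1$, $\gamma\ge0$, $\alpha\in(0,1/2)$ and $\varepsilon\in(0,1)$. We assume that

$$\alpha N\le L\le(1-\alpha)N$$

and that the entries $z_n^{(i)}$ of $\mathbf Z$ are independent standard Gaussian variables. Positive constants $c,C,C_0,\ldots$ depend only on $d,\gamma,\alpha,\varepsilon$, and $N$ exceeds a bound that depends only on these parameters. In the proofs we divide the data by $\delta$ and so take $\delta=1$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms, and $\preceq$ is the order of symmetric matrices.

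Let $T$ be the left shift of sequences $(y_n)_{n\ge0}$. Let $q$ be a real polynomial of degree $p$ whose roots satisfy $e^{-\gamma/N}\le|z|\le e^{\gamma/N}$. The space $\mathbb S$ of real solutions of $q(T)y=0$, and each of its elements, is said to be of *type* $(p,\gamma)$. The initial segments of length $n$ of these solutions form a space $\mathbb S[n]\subset\mathbb R^n$. For a set $I$ of indices, $\|y\|_I^2=\sum_{n\in I}y_n^2$.

The class $\mathcal F(d,\gamma)$ consists of the signals $\mathbf X$ such that $\operatorname{rank}\mathbf H=d$ and all channels lie in $\mathbb S[N]$ for some $\mathbb S$ of type $(d,\gamma)$. For such signals $\mathbb U_0^\perp=\mathbb S[L]$.

If $U\in\mathbb R^L$, let $U_{(k)}\in\mathbb R^N$ contain $U$ in positions $k,\ldots,k+L-1$ and zeros elsewhere. Then

$$\|\mathcal H(\mathbf X)^{\mathrm T}U\|^2=\sum_{k=0}^{K-1}\|\mathbf X^{\mathrm T}U_{(k)}\|^2. \tag{2.1}$$

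In particular, $\|\mathcal H(\mathbf X)\|\le\sqrt N\|\mathbf X\|$.

### 2.1 General statements

The first lemma is a discrete inequality of the Turán–Nazarov type [11]. We include a proof by decimation, a device also used in [6].

**Lemma 2.1.** *For $p\ge1$, $\gamma\ge0$ and $\beta\in(0,1]$ there are constants $C,\kappa,N_0$, depending only on these numbers, with the following property. If $N\ge N_0$, $y$ is of type $(p,\gamma)$, and $I\subset[0,N-1]$ is an interval of at least $\beta N$ integers, then*

$$|y_n|\le Ce^{\kappa n/N}N^{-1/2}\|y\|_I,\qquad n\ge0.$$

*Proof.* Let $z_j$ be the roots of $q$. For $1\le s\le N$ the operator $\prod_j(T^s-z_j^s)$ annihilates $y$. As a polynomial in $T^s$, it has bounded coefficients, and its two extreme coefficients are bounded away from zero. Hence

$$y_n^2\le C\sum_{k=1}^p y_{n\pm ks}^2 \tag{2.2}$$

with either sign, provided that the indices are non-negative.

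Put $h=\lfloor\beta N/(3p)\rfloor$. If $n\in I$, then one of the points $n\pm ph$ belongs to $I$. Averaging (2.2) over $s=1,\ldots,h$ gives $y_n^2\le CN^{-1}\|y\|_I^2$ on $I$.

Now use (2.2) with $s=h$. It extends a uniform bound on an interval containing $I$ to the next $h$ points on either side, at the cost of a constant factor. Any point $n$ is reached in at most $1+(N+n)/h$ steps. □

Thus the norms of $y$ on all subintervals of $[0,N-1]$ of length at least $\beta N$ are equivalent.

The next lemma is the key to the lower bound. It shows that a signal subspace can be moved, within the family of signal subspaces, at a cost measured by the Hankel matrix. The construction is a variant of the Frostman shift of a Blaschke product, with a polynomial in place of a constant. See [12] for the standard facts on the Hardy space $H^2$ used in it.

**Lemma 2.2.** *There is a constant $t_0>0$ with the following property. Let $\mathbb S$ be of type $(d,\gamma)$, let $U\in\mathbb S[L]$ be a unit vector, and let $0<t\le t_0$. Then there is a space $\widetilde{\mathbb S}$ of type $(d,\gamma+1)$ such that*

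1. $\operatorname{dist}(U,\widetilde{\mathbb S}[L])\ge ct$;
2. $\operatorname{dist}(Y,\widetilde{\mathbb S}[N])\le CtN^{-1/2}\|\mathcal H(Y)^{\mathrm T}U\|$ *for every $Y\in\mathbb S[N]$.*

*Proof.* Take $\kappa\ge\gamma+1$ from Lemma 2.1 with parameters $(2d,\gamma+1,\alpha)$. Put $r=e^{-(\kappa+1)/N}$ and consider the Hilbert space with the norm $\|y\|_r^2=\sum_{n\ge0}r^{2n}y_n^2$. By Lemma 2.1, for sequences of type $(2d,\gamma+1)$,

$$c\|y\|_{[0,N-1]}\le\|y\|_r\le C\min\big(\|y\|_{[0,L-1]},\|y\|_{[0,K-1]}\big). \tag{2.3}$$

The map $y\mapsto\sum_n r^ny_n\zeta^n$ identifies $S=rT$ with the backward shift of $H^2$. If $f$ is analytic near the closed unit disc and has real coefficients, then $f(S)$ is adjoint to multiplication by $f$. Hence $\|f(S)\|\le\max_{|\zeta|\le1}|f(\zeta)|$. For a finite Blaschke product $B$ the multiplication is isometric, so that

$$\|B(S)y\|_r=\operatorname{dist}_r\big(y,\ker B(S)\big). \tag{2.4}$$

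Let $z_j$ be the roots for $\mathbb S$, let $\zeta_j=rz_j$, and set

$$B(\zeta)=\prod_{j=1}^d\frac{\zeta-\zeta_j}{1-\bar\zeta_j\zeta},\qquad \phi(\zeta)=\frac{e^{-\kappa-1}}{\sqrt N}\sum_{l=0}^{L-1}u_l(\zeta/r)^l,$$

where $u_l$ are the entries of $U$. Then $\ker B(S)=\mathbb S$, and $|\phi|\le1$ in the closed disc.

For $t\le1/2$, Rouché's theorem shows that $B-t\phi$ has exactly $d$ zeros in the open disc and none on the circle. They are symmetric about the real axis. Let $\widetilde B$ be the Blaschke product with these zeros, and put $\widetilde{\mathbb S}=\ker\widetilde B(S)$. The roots for $\widetilde{\mathbb S}$ are these zeros divided by $r$.

Each zero $\zeta$ satisfies $|B(\zeta)|\le t$. Hence, for some $j$,

$$|\zeta-\zeta_j|\le t^{1/d}|1-\bar\zeta_j\zeta|\le t^{1/d}\big(1-|\zeta_j|^2+|\zeta-\zeta_j|\big).$$

Since $1-|\zeta_j|^2\le C/N$, we get $|\zeta-\zeta_j|\le Ct^{1/d}/N$. Thus $\widetilde{\mathbb S}$ is of type $(d,\gamma+1)$ if $t_0$ is small.

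The function $g=(B-t\phi)/\widetilde B$ has no zeros in the closed disc. It satisfies $1/2\le|g|\le3/2$ on the circle, and therefore in the disc. For $y\in\mathbb S$ we have $g(S)\widetilde B(S)y=-t\phi(S)y$. By (2.4),

$$\tfrac23\,t\|\phi(S)y\|_r\le\operatorname{dist}_r(y,\widetilde{\mathbb S})\le2t\|\phi(S)y\|_r. \tag{2.5}$$

Let $Y\in\mathbb S[N]$ be the initial segment of $y$. The sequence $\phi(S)y$ lies in $\mathbb S$, and its first $K$ terms form the vector $e^{-\kappa-1}N^{-1/2}\mathcal H(Y)^{\mathrm T}U$. So (2.3) and (2.5) give assertion 2.

For assertion 1, let $y\in\mathbb S$ continue $U$. The initial term of $\phi(S)y$ equals $e^{-\kappa-1}N^{-1/2}$, so $\|\phi(S)y\|_r\ge c$ by Lemma 2.1 and (2.3). For any $\tilde y\in\widetilde{\mathbb S}$, the difference $y-\tilde y$ is of type $(2d,\gamma+1)$. Hence $\|y-\tilde y\|_{[0,L-1]}\ge c\|y-\tilde y\|_r\ge ct$. □

For $M>0$ and $F\in\mathbb R^N$ put

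$$f_M(t)=\frac t{t+M},\qquad \rho_M^2(F)=F^{\mathrm T}\mathbf Xf_M(\mathbf X^{\mathrm T}\mathbf X)\mathbf X^{\mathrm T}F.$$

For $\delta=1$ we have $\rho_m(F)=\|\mathbf X_*^{\mathrm T}F\|$.

**Lemma 2.3.** *If $\|F\|=1$, then $\|\mathbf X^{\mathrm T}F\|^2\le\rho_M^2(F)+\sqrt M\rho_M(F)$. Moreover,*

$$\eta\le\eta_*\le\eta+\sqrt m\,\eta^2. \tag{2.6}$$

*Proof.* For $t\ge0$ we have $t\le tf_M(t)+\sqrt{Mtf_M(t)}$. Integrate this against the spectral measure of $\mathbf X\mathbf X^{\mathrm T}$ at $F$ and use Jensen's inequality. This gives the first assertion.

Since $\mathbf X_*\mathbf X_*^{\mathrm T}\preceq\mathbf X\mathbf X^{\mathrm T}$, formula (2.1) gives $\mu_*\le\mu_{\min}$. Next let $U$ be a unit eigenvector for $\mu_*$, and sum the first assertion with $M=m$ over $F=U_{(k)}$. We obtain $\mu_{\min}\le\mu_*+\sqrt{mN\mu_*}$, that is, $\eta_*\le\eta^2/\eta_*+\sqrt m\,\eta^2$. □

The next lemma is deterministic and holds for arbitrary matrices. Its upper bound is of the Davis–Kahan type; compare [4].

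**Lemma 2.4.** *Let $\operatorname{rank}\mathbf H\le d$, and let $\mathbf P,\mathbf Q$ be the projectors on the column and row spaces of $\mathbf H$. Let $\widehat{\mathbf P}$ project on $d$ leading left singular vectors of $\mathbf H+\mathbf E$. For a real $\tau$ put*

$$\mathbf W=\mathbf E\mathbf E^{\mathrm T}-\tau\mathbf I,\qquad a=\|\mathbf E\mathbf Q\|,\qquad w=\|\mathbf W\|+a^2.$$

*1. We have $\|(\mathbf I-\widehat{\mathbf P})\mathbf H\|\le3\sqrt w$.*

*2. Suppose that $\operatorname{rank}\mathbf H=d$ and $w\le\mu/8$, where $\mu=\mu_{\min}$. Let $U$ be a unit eigenvector of $\mathbf H\mathbf H^{\mathrm T}$ for $\mu$, and let $R=(\mathbf E\mathbf H^{\mathrm T}+\mathbf W)U$. Then*

$$\frac{\|(\mathbf I-\mathbf P)R\|-3a\sqrt w}{2\mu}\le\|\widehat{\mathbf P}-\mathbf P\|\le\frac{2a}{\sqrt\mu}+\frac{8(\|\mathbf W\mathbf P\|+a^2)}{\mu}.$$

*Proof.* 1. Put $\mathbf G=\mathbf H+\mathbf E\mathbf Q$ and $\mathbf W_1=\mathbf W-\mathbf E\mathbf Q\mathbf E^{\mathrm T}$. Then $\operatorname{rank}\mathbf G\le d$, $\|\mathbf W_1\|\le w$, and

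$$\mathbf M\stackrel{\rm def}=(\mathbf H+\mathbf E)(\mathbf H+\mathbf E)^{\mathrm T}-\tau\mathbf I=\mathbf G\mathbf G^{\mathrm T}+\mathbf W_1.$$

The projector $\widehat{\mathbf P}$ commutes with $\mathbf M$, and Weyl's inequality gives $\|(\mathbf I-\widehat{\mathbf P})\mathbf M\|\le w$. Hence $\|(\mathbf I-\widehat{\mathbf P})\mathbf G\|^2\le2w$. Since $a\le\sqrt w$, the assertion follows.

2. Now $\mathbf G$ has rank $d$, and the positive eigenvalues of $\mathbf G\mathbf G^{\mathrm T}$ are at least $\mu/4$. Let $\mathbf P_1$ project on its column space. Since $\mathbf P=(\mathbf G-\mathbf E\mathbf Q)\mathbf H^+$, where $\mathbf H^+$ is the pseudoinverse,

$$\|\mathbf P_1-\mathbf P\|=\|(\mathbf I-\mathbf P_1)\mathbf P\|\le a/\sqrt\mu.$$

The matrix $\mathbf D=(\mathbf I-\widehat{\mathbf P})\mathbf P_1$ satisfies

$$\mathbf D\mathbf G\mathbf G^{\mathrm T}=(\mathbf I-\widehat{\mathbf P})\mathbf M\mathbf D-(\mathbf I-\widehat{\mathbf P})\mathbf W_1\mathbf P_1.$$

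Therefore $\mu\|\mathbf D\|/4\le w\|\mathbf D\|+\|\mathbf W\mathbf P\|+a^2+wa/\sqrt\mu$. As $\|\mathbf D\|=\|\widehat{\mathbf P}-\mathbf P_1\|$, this proves the upper bound.

Put $\theta=\|\widehat{\mathbf P}-\mathbf P\|$. We have $R=\mathbf MU-\mu U-\mathbf H\mathbf Q\mathbf E^{\mathrm T}U$ and $\|(\mathbf I-\widehat{\mathbf P})U\|\le\theta$. By assertion 1,

$$\|(\mathbf I-\widehat{\mathbf P})R\|\le(w+\mu)\theta+3a\sqrt w.$$

Also $\|R\|\le a\sqrt\mu+w\le\mu/2$. Replacing $\widehat{\mathbf P}$ by $\mathbf P$ on the left therefore adds at most $\mu\theta/2$, which proves the lower bound. □

### 2.2 Random block-Hankel matrices

From now on $\mathbf E=\mathcal H(\mathbf Z)=(\mathbf E_1:\ldots:\mathbf E_m)$ and $\mathbf W=\mathbf E\mathbf E^{\mathrm T}-mK\mathbf I$. Let $\Theta_n$ be the Hankel matrix of the $n$th coordinate vector of $\mathbb R^N$, so that $\mathbf E_i=\sum_nz_n^{(i)}\Theta_n$.

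For $V\in\mathbb R^L$ define the $K\times N$ matrix $\mathbf A_V$ by $\mathbf A_VY=\mathcal H(Y)^{\mathrm T}V$. The formula for the variance of a Gaussian quadratic form gives

$$\mathbb E(V^{\mathrm T}\mathbf WU)^2=\frac m2\big\|\mathbf A_V^{\mathrm T}\mathbf A_U+\mathbf A_U^{\mathrm T}\mathbf A_V\big\|_F^2. \tag{2.7}$$

We use two published inequalities.

* If $g_k$ are independent standard Gaussian variables and $\mathbf B_k$ are $L\times L$ matrices, then $\mathbb E\|\sum g_k\mathbf B_k\|\le\sqrt{2v\ln(2L)}$, where $v=\max(\|\sum\mathbf B_k\mathbf B_k^{\mathrm T}\|,\|\sum\mathbf B_k^{\mathrm T}\mathbf B_k\|)$. See [13, Theorem 4.1.1].
* If $f\ge0$ is a non-zero polynomial of degree at most 4 in independent Gaussian variables, then $\mathbb P(f\le t\,\mathbb Ef)\le Ct^{1/4}$ for $t>0$, with an absolute constant $C$. This is a case of the Carbery–Wright inequality [14].

**Lemma 2.5.** *For any window length and any non-random orthogonal projectors $\mathbf P,\mathbf Q$ of rank at most $d$,*

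$$\mathbb E\|\mathbf E\mathbf Q\|^2\le dN,\qquad\mathbb E\|\mathbf W\mathbf P\|^2\le2dmN^2,\qquad\mathbb E\|\mathbf W\|\le CN\Lambda.$$

*Proof.* Each row of $\mathbf E$ is a standard Gaussian vector, which gives the first bound.

If $V$ is a coordinate vector and $\|U\|=1$, then $\|\mathbf A_V\|=1$ and $\|\mathbf A_U\|_F^2=K$. Thus (2.7) gives $\mathbb E\|\mathbf WU\|^2\le2mKL$, and the second bound follows.

Let $\mathbf F$ be an independent copy of $\mathbf E$. The matrices $(\mathbf E\pm\mathbf F)/\sqrt2$ are again independent copies of $\mathbf E$. Hence

$$\mathbb E\|\mathbf W\|\le\mathbb E\|\mathbf E\mathbf E^{\mathrm T}-\mathbf F\mathbf F^{\mathrm T}\|\le2\,\mathbb E\|\mathbf E\mathbf F^{\mathrm T}\|.$$

Given $\mathbf F$, the last product is the Gaussian series $\sum_{i,n}z_n^{(i)}\Theta_n\mathbf F_i^{\mathrm T}$. Since $\sum_n\Theta_n^{\mathrm T}\Theta_n=L\mathbf I$ and $\sum_n\Theta_n\Theta_n^{\mathrm T}=K\mathbf I$, its parameter $v$ is at most

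$$N\max\Big(\big\|\textstyle\sum_i\mathbf F_i\mathbf F_i^{\mathrm T}\big\|,\big\|\sum_i\mathbf F_i^{\mathrm T}\mathbf F_i\big\|\Big).$$

Let $\mathbf W'=\sum_i\mathbf E_i^{\mathrm T}\mathbf E_i-mL\mathbf I$. This is the matrix $\mathbf W$ for the window length $K$. Applying the argument to both windows, we see that $b=\mathbb E\|\mathbf W\|+\mathbb E\|\mathbf W'\|$ satisfies

$$b\le4\sqrt{2N\ln(2N)\,(mN+b)}.$$

Hence $b\le CN\Lambda$. □

**Lemma 2.6.** *Let $\mathbf X\in\mathcal F(d,\gamma)$, and let $\mathbf P,U,R$ be as in Lemma 2.4 with $\tau=mK$. Then, with probability at least $1-\varepsilon$,*

$$\|(\mathbf I-\mathbf P)R\|\ge c\big(\sqrt{N\mu_{\min}}+\sqrt m\,N\big).$$

*Proof.* We first show that

$$\sum_n\|(\mathbf I-\mathbf P)\Theta_nY\|^2\ge cN\|Y\|^2,\qquad Y\in\mathbb S[K]. \tag{2.8}$$

For $\alpha N/4\le n\le\alpha N/2$ we have $\Theta_nY=(y_n,\ldots,y_0,0,\ldots,0)^{\mathrm T}$. By Lemma 2.1, its norm is at least $c\|Y\|$. Let $I$ be the final interval of zeros, which has at least $\alpha N/4$ points. The vector $V=\mathbf P\Theta_nY$ lies in $\mathbb S[L]$, so

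$$\|V\|\le C\|V\|_I\le C\|(\mathbf I-\mathbf P)\Theta_nY\|.$$

Thus $\|\Theta_nY\|\le C\|(\mathbf I-\mathbf P)\Theta_nY\|$, and (2.8) follows.

The two parts $\mathbf E\mathbf H^{\mathrm T}U$ and $\mathbf WU$ of $R$ are respectively odd and even in $\mathbf Z$, and hence uncorrelated. The first equals $\sum_{i,n}z_n^{(i)}\Theta_nY_i$, where $Y_i=\mathcal H(X_i)^{\mathrm T}U\in\mathbb S[K]$ and $\sum\|Y_i\|^2=\mu_{\min}$. By (2.8), it contributes at least $cN\mu_{\min}$ to $\mathbb E\|(\mathbf I-\mathbf P)R\|^2$.

For the second part, let $F\in\mathbb S[N]$ continue $U$, and put $Y=\mathbf A_UF\in\mathbb S[K]$. The initial entry of $Y$ is 1. Lemma 2.1 gives $\|F\|\le C$ and $\|Y\|^2\ge cN$. If $V\perp\mathbb S[L]$, then $\mathbf A_VF=0$. Testing the matrix in (2.7) on $F$, we get

$$\mathbb E(V^{\mathrm T}\mathbf WU)^2\ge cm\|\mathbf A_V^{\mathrm T}Y\|^2=cm\sum_n(V^{\mathrm T}\Theta_nY)^2.$$

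Sum over an orthonormal basis of such $V$ and use (2.8). The second part contributes at least $cmN^2$.

It remains to apply the Carbery–Wright inequality to $\|(\mathbf I-\mathbf P)R\|^2$. □

## 3. ON THE BEST PRECISION OF EXTRACTION

We begin with the usual method.

**Proposition 3.1.** *There is a constant $C_0$ such that, if $\mathbf X\in\mathcal F(d,\gamma)$ and $\mu_{\min}\ge C_0\delta^2N\Lambda$, then with probability at least $1-\varepsilon$*

$$c\big(\eta+\sqrt m\,\eta^2\big)\le\|\mathbf P_0^\perp(\delta)-\mathbf P_0^\perp\|\le C\big(\eta+\sqrt m\,\eta^2\big).$$

*The upper bound needs no condition on the roots or on the window other than $\operatorname{rank}\mathbf H=d$.*

*Proof.* We use Lemma 2.4 with $\tau=mK$. By Lemma 2.5 and Markov's inequality, with probability at least $1-\varepsilon/2$,

$$a^2\le CN,\qquad\|\mathbf W\mathbf P\|\le C\sqrt m\,N,\qquad w\le CN\Lambda.$$

For large $C_0$ we have $w\le\mu_{\min}/8$, and the upper bound follows.

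On the same event, $3a\sqrt w\le CC_0^{-1/2}\sqrt{N\mu_{\min}}$. For large $C_0$ this is at most half of the bound in Lemma 2.6, taken with $\varepsilon/2$ in place of $\varepsilon$. This gives the lower bound. □

Next we consider arbitrary methods. No single signal is difficult for all of them, since a method may simply output the right answer for that signal. We therefore compare two signals, as in the local minimax approach of [15]. We also allow rotations $\mathbf X\mapsto\mathbf X\mathbf O$ of the channels, where $\mathbf O$ is an orthogonal $m\times m$ matrix. Rotations do not change $\mathbb U_0^\perp$, $\eta$ or $\eta_*$.

**Proposition 3.2.** *For any $m$, $\delta$ and $\mathbf X\in\mathcal F(d,\gamma)$ there is a signal $\widetilde{\mathbf X}\in\mathcal F(d,\gamma+1)$, with $\eta_*/2\le\eta_*(\widetilde{\mathbf X})\le2\eta_*$, that has the following property. For every estimate $\widehat{\mathbf P}=\widehat{\mathbf P}(\mathbf Y)$ there is a signal of the form $\mathbf X\mathbf O$ or $\widetilde{\mathbf X}\mathbf O$ for which*

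$$\mathbb P\big(\|\widehat{\mathbf P}-\mathbf P_0^\perp\|\ge c\min(1,\eta_*)\big)\ge1/3,$$

*where $\mathbf P_0^\perp$ corresponds to that signal.*

*Proof.* 1. *The second signal.* Let $U$ be a unit eigenvector of $\mathcal H(\mathbf X_*)\mathcal H(\mathbf X_*)^{\mathrm T}$ for $\mu_*$. Apply Lemma 2.2 with $t=t_1\min(1,\eta_*)$, where $t_1\le t_0$ is a small constant chosen below.

Let $\theta_j\in[0,\pi/2]$ be the principal angles between $\mathbb S[N]$ and $\widetilde{\mathbb S}[N]$. Write the principal vectors as $F_j$ and $F_j\cos\theta_j+G_j\sin\theta_j$. The vectors $G_j$ with $\theta_j>0$ are orthonormal and orthogonal to $\mathbb S[N]$. Put

$$\mathbf D=\sum_j\theta_j\big(G_jF_j^{\mathrm T}-F_jG_j^{\mathrm T}\big),\qquad\widetilde{\mathbf X}=e^{\mathbf D}\mathbf X.$$

The orthogonal matrix $e^{\mathbf D}$ maps $\mathbb S[N]$ onto $\widetilde{\mathbb S}[N]$. For $Y\in\mathbb S[N]$ we have $\mathbf DY\perp\mathbb S[N]$ and $\|\mathbf DY\|\le\frac\pi2\operatorname{dist}(Y,\widetilde{\mathbb S}[N])$. Applying Lemma 2.2 to each column of $\mathbf X_*$, we get

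$$\|\mathbf D\mathbf X_*\|_F\le Ct\sqrt{\mu_*/N}=Ct/\eta_*\le Ct_1. \tag{3.1}$$

Since $\widetilde{\mathbf X}_*=e^{\mathbf D}\mathbf X_*$, it follows that

$$\|\mathcal H(\widetilde{\mathbf X}_*)-\mathcal H(\mathbf X_*)\|\le\sqrt N\|\mathbf D\mathbf X_*\|_F\le Ct_1\sqrt{\mu_*}.$$

For small $t_1$, Weyl's inequality shows that $\mathcal H(\widetilde{\mathbf X})$ has rank $d$ and that $\eta_*(\widetilde{\mathbf X})$ lies in the stated range. By Lemma 2.2, the projectors on the two signal subspaces differ in norm by at least $ct$.

2. *Mixtures over rotations.* Let $\mathbf O$ be uniformly distributed on the orthogonal group and independent of $\mathbf Z$. Let $p_s$ be the density of $e^{s\mathbf D}\mathbf X\mathbf O+\mathbf Z$. Since $p_s(\mathbf Y)=p_0(e^{-s\mathbf D}\mathbf Y)$, the $L^1$ norm of $\partial_sp_s$ does not depend on $s$.

At $s=0$, put $\widehat{\mathbf X}=\mathbb E(\mathbf X\mathbf O\mid\mathbf Y)$. As $\mathbf D$ is skew-symmetric,

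$$\partial_sp_s/p_s=\operatorname{tr}(\mathbf Y^{\mathrm T}\mathbf D\widehat{\mathbf X}).$$

The matrix $\widehat{\mathbf X}$ depends only on the projections of the columns of $\mathbf Y$ on $\mathbb S[N]$. The columns of $\mathbf D\widehat{\mathbf X}$ are orthogonal to this space, and on its complement $\mathbf Y$ is independent standard Gaussian noise. Hence

$$\|p_1-p_0\|_{L^1}^2\le\mathbb E\|\mathbf D\widehat{\mathbf X}\|_F^2. \tag{3.2}$$

3. *The conditional mean.* Let $\mathbf X=\sum_{k=1}^ps_kA_kV_k^{\mathrm T}$ be the SVD of $\mathbf X$, where $p\le\min(d,m)$. Then $\widehat{\mathbf X}=\sum_ks_kA_k\widehat V_k^{\mathrm T}$ with $\widehat V_k=\mathbb E(\mathbf O^{\mathrm T}V_k\mid\mathbf Y)$. Put $n=m-p+1$ and note that $n\ge m/d$.

Condition on $\mathbf Y$ and on all $\mathbf O^{\mathrm T}V_l$ with $l\ne k$. The vector $\mathbf O^{\mathrm T}V_k$ then lies on the unit sphere of an $n$-dimensional space. Its density there is proportional to $\exp(B^{\mathrm T}V)$, where $B$ is the projection of $s_k\mathbf Y^{\mathrm T}A_k$ on that space. We have $\mathbb E\|B\|^2=s_k^2(s_k^2+n)$.

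The mean of this distribution is parallel to $B$ and has norm at most $\|B\|/n$. Indeed, a coordinate $v$ of a uniform point on the sphere satisfies

$$\mathbb Ev^{2j+2}=\frac{2j+1}{n+2j}\,\mathbb Ev^{2j}.$$

A comparison of power series then gives $\mathbb E\,v\sinh(bv)\le(b/n)\,\mathbb E\cosh(bv)$ for $b\ge0$. By Jensen's inequality,

$$\mathbb E\|\widehat V_k\|^2\le\min\Big(1,\frac{s_k^2(s_k^2+n)}{n^2}\Big)\le\frac{3s_k^2}{s_k^2+n}\le\frac{3d\,s_k^2}{s_k^2+m}.$$

Therefore

$$\mathbb E\|\mathbf D\widehat{\mathbf X}\|_F^2\le d\sum_ks_k^2\|\mathbf DA_k\|^2\,\mathbb E\|\widehat V_k\|^2\le3d^2\|\mathbf D\mathbf X_*\|_F^2. \tag{3.3}$$

4. *Conclusion.* By (3.1)–(3.3), the total variation distance between $p_0$ and $p_1$ is at most $1/3$ for small $t_1$. An estimate cannot be at distance less than $ct/2$ from both projectors. So under one of the two mixtures its error is at least $ct/2$ with probability at least $1/3$. The same then holds for all $\mathbf O$ in some set of positive measure. □

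**Remark 3.1.** The bound remains true in the setting of [1], where every single channel generates the whole signal subspace. Indeed, the elements of $\mathbb S$ that do not generate it lie in the finitely many spaces corresponding to proper divisors of $q$. None of these spaces contains all channels of $\mathbf X$. Hence each channel of $\mathbf X\mathbf O$ generates $\mathbb S$ for almost every $\mathbf O$, and likewise for $\widetilde{\mathbf X}$.

We now describe a method that attains the bound. Put $n=\lfloor K/6\rfloor$. Split the rows of $\mathbf Y$ into consecutive parts $\mathbf Y_{\rm I},\mathbf Y_{\rm II},\mathbf Y_{\rm III}$ of lengths $2n$, $n$ and $N-3n$. Split $\mathbf X$ and $\mathbf Z$ in the same way.

1. Form the block-Hankel matrix of $\mathbf Y_{\rm I}$ with window length $n$. Let the $n\times d$ matrix $\mathbf U$ consist of its $d$ leading left singular vectors.
2. Let the columns of $\mathbf V$ be an orthonormal basis of the column space of the $m\times d$ matrix $\mathbf Y_{\rm II}^{\mathrm T}\mathbf U$.
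3. Form the block-Hankel matrix of $\mathbf Y_{\rm III}\mathbf V$ with window length $L$. Let $\mathbf P_*$ project on its $d$ leading left singular vectors.

The series $\mathbf Y_{\rm III}\mathbf V$ has at most $d$ channels. The method uses neither $\delta$ nor $\gamma$.

**Proposition 3.3.** *There is a constant $C_0$ such that, if $\mathbf X\in\mathcal F(d,\gamma)$ and $\mu_*\ge C_0\delta^2N\ln N$, then with probability at least $1-\varepsilon$*

$$\|\mathbf P_*-\mathbf P_0^\perp\|\le C\eta_*.$$

*Proof.* The first SVD need not approximate the whole signal subspace. We show that it still gives a compression which preserves $\mu_*$ up to a constant factor.

1. *The first SVD.* Let $\mathbf H_{\rm I}$ be the block-Hankel matrix of $\mathbf X_{\rm I}$ with window length $n$. By Lemma 2.5 and assertion 1 of Lemma 2.4, with probability at least $1-\varepsilon/3$ we have $\|\mathbf H_{\rm I}^{\mathrm T}V\|^2\le CN\Lambda$ for all unit vectors $V$ orthogonal to the columns of $\mathbf U$.

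The sequence $k\mapsto\sum_lv_lx^{(i)}_{k+l}$ lies in $\mathbb S$. Its terms with $0\le k\le n$ form the $i$th block of $\mathbf H_{\rm I}^{\mathrm T}V$, and its term with $k=2n$ is the $i$th entry of $\mathbf X_{\rm II}^{\mathrm T}V$. Lemma 2.1 therefore gives $\|\mathbf X_{\rm II}^{\mathrm T}V\|^2\le C_1\Lambda$.

The same lemma, applied to linear combinations of the channels, gives $\mathbf X_{\rm II}^{\mathrm T}\mathbf X_{\rm II}\succeq c_1\mathbf X^{\mathrm T}\mathbf X$ with $c_1\le1$. Thus $\mathbf A=\mathbf X_{\rm II}^{\mathrm T}\mathbf U$ satisfies

$$\mathbf A\mathbf A^{\mathrm T}+C_1\Lambda\mathbf I\succeq c_1\mathbf X^{\mathrm T}\mathbf X.$$

Put $M=m+C_2\ln N$, where $C_2\ge1$ is chosen below. The function $f_M$ is operator monotone. Also $f_M(c_1t)\ge c_1f_M(t)$ and $f_M(t+s)\le f_M(t)+s/M$ for $s,t\ge0$. Hence

$$c_1f_M(\mathbf X^{\mathrm T}\mathbf X)\preceq f_M(\mathbf A\mathbf A^{\mathrm T})+(C_1\Lambda/M)\,\mathbf I. \tag{3.4}$$

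2. *The compression.* We have $\mathbf Y_{\rm II}^{\mathrm T}\mathbf U=\mathbf A+\mathbf G$. Here $\mathbf G=\mathbf Z_{\rm II}^{\mathrm T}\mathbf U$ is a standard Gaussian matrix independent of $\mathbf Y_{\rm I}$. Let $\Pi$ project on the row space of $\mathbf X$, whose dimension is at most $d$. With probability at least $1-\varepsilon/3$,

$$\|\mathbf G\|\le C\sqrt m,\qquad\|\Pi\mathbf G\|\le C.$$

We work on the intersection of the two events. Take any unit $F\in\mathbb R^N$ and set

$$\xi=\mathbf X^{\mathrm T}F,\qquad B=(\mathbf A^{\mathrm T}\mathbf A+M\mathbf I)^{-1}\mathbf A^{\mathrm T}\xi,\qquad\sigma^2=\xi^{\mathrm T}f_M(\mathbf A\mathbf A^{\mathrm T})\xi.$$

Then $\sigma^2=\xi^{\mathrm T}\mathbf AB=\|\mathbf AB\|^2+M\|B\|^2$. Consequently,

$$\|(\mathbf A+\mathbf G)B\|\le C\sigma,\qquad\xi^{\mathrm T}(\mathbf A+\mathbf G)B\ge\sigma^2-C\sigma\|\xi\|/\sqrt M.$$

The vector $(\mathbf A+\mathbf G)B$ lies in the column space of $\mathbf V$. Hence $\sigma\le C\|\mathbf V^{\mathrm T}\xi\|+C\|\xi\|/\sqrt M$.

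Combine this with (3.4) and Lemma 2.3. For $\rho=\rho_M(F)$ we obtain

$$\rho^2\le C_3\|\mathbf V^{\mathrm T}\xi\|^2+C_3\Lambda\big(\rho^2/M+\rho/\sqrt M\big),$$

where $C_3$ does not depend on $C_2$. Note that $\Lambda/\sqrt M\le2\sqrt{\ln N}$ and $\Lambda/M\le2/\sqrt{C_2}$. Choosing $C_2$ large, we get

$$\rho^2\le C\|\mathbf V^{\mathrm T}\xi\|^2+C\ln N.$$

For all $t\ge0$ we have $tf_m(t)\le2tf_M(t)+C_2\ln N$, as is seen by treating $t\ge C_2\ln N$ and $t<C_2\ln N$ separately. Thus, simultaneously for all unit $F$,

$$\|\mathbf X_*^{\mathrm T}F\|^2\le C\|(\mathbf X\mathbf V)^{\mathrm T}F\|^2+C\ln N. \tag{3.5}$$

3. *The second SVD.* Let $U\in\mathbb S[L]$ be any unit vector. Summing (3.5) over $F=U_{(k)}$ gives

$$\mu_*\le C\|\mathcal H(\mathbf X\mathbf V)^{\mathrm T}U\|^2+CN\ln N.$$

For large $C_0$ the last term is at most $\mu_*/2$.

Each block of $\mathcal H(\mathbf X\mathbf V)^{\mathrm T}U$ lies in $\mathbb S[K]$. Its last $K-3n\ge K/2$ entries form the corresponding block of $\mathcal H(\mathbf X_{\rm III}\mathbf V)^{\mathrm T}U$. By Lemma 2.1,

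$$\|\mathcal H(\mathbf X_{\rm III}\mathbf V)^{\mathrm T}U\|^2\ge c\mu_*.$$

So $\mathbf X_{\rm III}\mathbf V$ has the signal subspace $\mathbb U_0^\perp$, and its minimal positive eigenvalue is at least $c\mu_*$.

Given the first two parts of the data, $\mathbf Z_{\rm III}\mathbf V$ is a standard Gaussian matrix with at most $d$ columns. For large $C_0$, the upper bound of Proposition 3.1 applies with $\varepsilon/3$ in place of $\varepsilon$. It gives the error at most $C(\eta_*+\sqrt d\,\eta_*^2)\le C\eta_*$. □

Propositions 3.2 and 3.3 identify $\eta_*$ as the best order of precision. By (2.6), the condition of Proposition 3.1, with a sufficiently large constant, implies that of Proposition 3.3. In this range the usual method is optimal exactly when the right-hand inequality in (2.6) is sharp in order.

**Corollary 3.1.** *Under the conditions of Proposition 3.1, suppose that $m\eta^2\le b$ or $\mu_{\max}\le b\mu_{\min}$. Then $\|\mathbf P_0^\perp(\delta)-\mathbf P_0^\perp\|\le C_b\eta_*$ with probability at least $1-\varepsilon$, where $C_b$ also depends on $b$. In particular, under these conditions the usual method is optimal whenever $m$ is bounded.*

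*Proof.* In the first case use $\eta\le\eta_*$.

In the second case let $s=\|\mathbf X\|=\|\mathbf XV\|$, where $\|V\|=1$. Lemma 2.1 gives

$$cNs^2\le\|\mathcal H(\mathbf XV)\|_F^2\le d\mu_{\max}\le db\mu_{\min}.$$

Since $\mathbf X_*\mathbf X_*^{\mathrm T}\preceq f_m(s^2)\mathbf X\mathbf X^{\mathrm T}$, we get $\eta_*^2\ge\eta^2(1+m/s^2)\ge\eta^2(1+cm\eta^2/b)$. □

**Example 3.1.** Consider the two-dimensional signals of [1] with fixed $\delta$ and $L/N$ tending to a limit in $(0,1)$. By [1, Lemma 2.3], $\mu_{\min}\asymp N^2$ for oscillating signals and $\mu_{\min}\asymp N^{2p+2}$ for polynomials of degree $p$. In Gaussian white noise, the errors of the usual method therefore have the exact orders $N^{-1/2}$ and $N^{-p-1/2}$ in probability. These orders are optimal in the sense of Proposition 3.2.

**Example 3.2.** Let $\delta=1$, fix distinct $\omega_1,\omega_2\in(0,1/2)$, and consider

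$$x_n^{(i)}=b_i\big(\cos(2\pi\omega_1n)+a\cos(2\pi\omega_2n)\big),\qquad\sum_ib_i^2=m,\quad0<a\le1.$$

Here $d=4$. The four sine and cosine vectors are asymptotically orthogonal, so $\mu_{\min}\asymp ma^2N^2$ uniformly in $a$. The matrix $\mathbf X$ has one positive singular value $s$, and $s^2\asymp mN$. Hence $\mu_*=f_m(s^2)\mu_{\min}\asymp\mu_{\min}$.

Take $m=N$ and $a=N^{-\kappa}$ with $1/2<\kappa<3/4$. The conditions of Propositions 3.1 and 3.3 hold for large $N$. The usual method has the exact order of error $N^{2\kappa-3/2}$, while the best order is $N^{\kappa-1}$. For $\kappa=2/3$ these are $N^{-1/6}$ and $N^{-1/3}$. The estimate $\mathbf P_*$ keeps the order $N^{\kappa-1}$ for $3/4\le\kappa<1$ as well, where Proposition 3.1 no longer applies.

**Remark 3.2.** The results have the following limits.

* The second signal in Proposition 3.2 may have roots at distance $O(1/N)$ from the unit circle. So the bound does not cover methods that rely on the roots lying exactly on the circle.
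* For $\mu_*<C_0\delta^2N\ln N$ we prove only the lower bound.
* We make no claim of optimality for the exponential signals with fixed bases, or for the correlated noise, that are also treated in [1].
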